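# Probabilistic Hill-Climbing without Hoeffding's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract:** The PALO algorithm of Cohen, Greiner and Schuurmans hill-climbs using sampled estimates of expected utility. With probability at least $1-\delta$, each of its steps is a strict improvement and its output is an $\epsilon$-local optimum. The original proof depends on Hoeffding's inequality with its sharp constant. This paper proves the same theorem, for the same algorithm and sample sizes, without quoting or deriving a general concentration inequality. The only analysis needed is a chord bound for the exponential function and two one-line estimates of power series.

## 1 Introduction

A learner that improves itself by local changes must decide, from finitely many examples, whether a proposed change helps. Cohen, Greiner and Schuurmans [CGS94] showed that a threshold test on fresh samples is enough: with high probability, their algorithm PALO never takes a useless step and never stops while a large improvement is one step away. [Gre96] develops the algorithm and its applications further.

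The same issue arises in recent work on self-improving systems. [Wu25] combines conditionally valid tests with a summable error budget, and [HZ26] derives monotone improvement from Hoeffding's inequality and a union bound. [Sha26] uses a betting test, which controls false acceptances but not missed improvements.

The simplest proof of PALO's guarantee known to us is the one in [CGS94]. It has two layers. The visible layer bounds two kinds of error separately and sums over the stages. The cited layer is Hoeffding's inequality [Hoe63], whose main ingredient is *Hoeffding's lemma*: if $a\le X\le b$, then $E[e^{s(X-E[X])}]\le e^{s^2(b-a)^2/8}$ for every real $s$. Easier concentration arguments exist, such as those in [Kus25], but they lose a constant in the exponent, and PALO's sample sizes do not allow that loss.

This paper shows that the lemma can be avoided. PALO does not need an accurate estimate of every gain. It only needs to separate gains of at most $0$ from gains above $\epsilon$. If the sampled gains are left *uncentered*, both boundary cases can be read off from power series. The first is the classical bound on $\cosh$. In the second, every term after the constant is negative, so truncating the series suffices.

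The surrounding techniques are standard. Exponential weights are due to Bernstein, and [Che52] applies them to the two errors of a threshold test. The chord bound appears in [Hoe63], and its combination with $\cosh t\le e^{t^2/2}$ in [Azu67]. The telescoping error budget is folklore. What we add is the treatment of the second boundary case. We have not seen it used for this purpose, though so elementary an estimate may have been noticed before.

Section 2 fixes notation. Section 3 states the algorithm and the theorem, and compares the two proofs. Appendix A contains the complete proof, which relies on no cited result.

## 2 Framework

We use the setting of [CGS94]. There is a set $\mathcal{PE}$ of performance elements and a countable set $\mathcal Q$ of queries. Queries are drawn independently from a fixed, unknown distribution. The score of an element PE on a query $q$ is $c(\mathrm{PE},q)$, and there are constants $c_\ell$ and $\lambda>0$ such that

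$$c_\ell\ \le\ c(\mathrm{PE},q)\ \le\ c_\ell+\lambda\qquad\text{for all PE and } q. \tag{1}$$

The expected utility of PE is $\mathrm C[\mathrm{PE}]=E[c(\mathrm{PE},q)]$.

A set $\mathcal T$ of transformations gives each element a set of *neighbors*, $\mathcal T(\mathrm{PE})=\{\tau(\mathrm{PE}):\tau\in\mathcal T\}$. Both $\mathcal{PE}$ and $\mathcal T$ may be infinite. As in the original, each $\mathcal T(\mathrm{PE})$ must be finite and nonempty for the algorithm to be defined. An element is an *$\epsilon$-local optimum* if no neighbor exceeds it in expected utility by more than $\epsilon$. Throughout, $\epsilon>0$ and $0<\delta<1$.

## 3 The PALO Guarantee

Subsection 3.1 recalls the algorithm, states the theorem and explains the idea of the proof. Subsection 3.2 records what the proof saves.

### 3.1 PALO's Code and Correctness

---

**Algorithm** PALO($\mathrm{PE}_1,\epsilon,\delta,c,\mathcal T$). At stage $j=1,2,\ldots$:

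1. Draw fresh queries $q_1,\ldots,q_{n_j}$, where
$$n_j=\left\lceil \frac{8\lambda^2}{\epsilon^2}\,\ln\frac{j^2\,|\mathcal T(\mathrm{PE}_j)|\,\pi^2}{3\delta}\right\rceil . \tag{2}$$
2. Say that a neighbor $\mathrm{PE}'\in\mathcal T(\mathrm{PE}_j)$ *passes* if
$$\frac1{n_j}\sum_{i=1}^{n_j}\big(c(\mathrm{PE}',q_i)-c(\mathrm{PE}_j,q_i)\big)\ \ge\ \frac\epsilon2 .$$
3. If no neighbor passes, return $\mathrm{PE}_j$. Otherwise let $\mathrm{PE}_{j+1}$ be any neighbor that passes.

Figure 1: The algorithm of [CGS94]

---

**Theorem 1** ([CGS94]) *Stage $j$ of PALO uses a number of queries polynomial in $\lambda/\epsilon$, $\ln(1/\delta)$, $\ln j$ and $\ln|\mathcal T(\mathrm{PE}_j)|$. With probability at least $1-\delta$, the finite or infinite sequence $\mathrm{PE}_1,\mathrm{PE}_2,\ldots$ that it visits has both of these properties:*

1. *$\mathrm C[\mathrm{PE}_i]<\mathrm C[\mathrm{PE}_j]$ whenever $i<j$;*
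2. *if PALO returns $\mathrm{PE}_m$, then $\mathrm C[\tau(\mathrm{PE}_m)]\le \mathrm C[\mathrm{PE}_m]+\epsilon$ for every $\tau\in\mathcal T$.*

To see the idea, measure gains in units of $\lambda$. A neighbor's sampled gains $X_i$ then lie in $[-1,1]$, and the threshold is $t=\epsilon/(2\lambda)$. The neighbor passes exactly when

$$W=\prod_i e^{t(X_i-t)}$$

is at least $1$. It therefore passes with probability at most $E[W]$, and fails with probability at most $E[1/W]$.

We need the first bound only when the mean gain is at most $0$, and the second only when it exceeds $2t$. Replacing the exponential by its chord reduces the two cases to estimating

$$\cosh t=1+\frac{t^2}{2!}+\frac{t^4}{4!}+\cdots
\qquad\text{and}\qquad
\cosh t-2t\sinh t=1-\frac{3t^2}{2!}-\frac{7t^4}{4!}-\cdots .$$

These are at most $e^{t^2/2}$ and $e^{-3t^2/2}$ respectively, which is exactly what Equation 2 requires.

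### 3.2 Notes on the Proof

**Note#1.** There are two usual proofs of Hoeffding's lemma. The one in [Hoe63] applies the chord bound, takes a logarithm, differentiates twice, bounds the second derivative uniformly over all means, and invokes Taylor's theorem. The one in [BLM13, Lemma 2.2] differentiates the log moment generating function twice, identifies the result as a variance under a tilted distribution, bounds that variance, and again invokes Taylor's theorem. Either is followed by an optimization over the parameter $s$.

Appendix A keeps the chord bound and replaces all the other steps by Equations 3 and 4. These are two instances of Hoeffding's lemma. The saving comes from seeing that they are the only instances needed and that both are immediate.

**Note#2.** The textbook $\cosh$ argument for centered variables does not by itself give Theorem 1. At mean $2t$, centering yields only $|X_i-2t|\le 1+2t$, so the exponent shrinks by the factor $\kappa=(1+2t)^{-2}$. With any $\kappa<1$, the resulting error bound has order $\delta^\kappa$ as $\delta\to0$, even for one neighbor at the first stage. Equation 4 avoids this loss by keeping the interval $[-1,1]$.

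**Note#3.** A neighbor's true gain determines which error it can cause, so we count each neighbor once, where [CGS94] counts it twice. The spare factor of two lets a telescoping sum replace Euler's identity $\sum_j j^{-2}=\pi^2/6$. If that identity is applied to the middle term of Equation 5, it shows that the unchanged algorithm fails with probability at most $\delta/2$.

**Note#4.** The first error event in [CGS94] covers only neighbors that are strictly worse than $\mathrm{PE}_j$. Strict improvement also requires excluding neighbors of equal utility. This is easily repaired there, and the case $\mu\le0$ below includes it.

## 4 Conclusion

**Applications:** The proof uses Equation 1 only to ensure that neighboring elements differ in score by at most $\lambda$ on each query. Thus $\lambda$ may be replaced at each stage by any such positive bound fixed before that stage's queries are drawn. We do not treat the variant in Note#5 of [CGS94] that allows intervals not centered at zero; it is not part of Theorem 1.

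**Contributions:** This paper proves PALO's guarantee at full strength without Hoeffding's lemma, the optimization of an exponent, a second union bound over the neighbors, or Euler's identity. For a reader who takes Hoeffding's inequality as given, the original proof is already short and only the bookkeeping improves. The main simplification appears when both arguments are written out from first principles.

## A Proof of Theorem 1

**Theorem 1** *Stage $j$ of PALO uses a number of queries polynomial in $\lambda/\epsilon$, $\ln(1/\delta)$, $\ln j$ and $\ln|\mathcal T(\mathrm{PE}_j)|$. With probability at least $1-\delta$, (1) expected utility strictly increases along the run, and (2) any element returned is an $\epsilon$-local optimum.*

**Proof:** The sample bound is Equation 2. Put $t=\epsilon/(2\lambda)$, so that $8\lambda^2/\epsilon^2=2/t^2$.

Condition on any history that reaches stage $j$. This fixes $\mathrm{PE}_j$ and $n=n_j$, while the new queries remain independent and identically distributed. For a neighbor $\mathrm{PE}'$, let

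$$X_i=\frac{c(\mathrm{PE}',q_i)-c(\mathrm{PE}_j,q_i)}{\lambda}\in[-1,1],
\qquad
W=e^{-nt^2}\prod_{i=1}^n e^{tX_i},$$

and let $\mu=E[X_i]=(\mathrm C[\mathrm{PE}']-\mathrm C[\mathrm{PE}_j])/\lambda$. The neighbor passes exactly when $W\ge1$. Call it *misjudged* if $\mu\le0$ and it passes, or if $\mu>2t$ and it does not pass.

A convex function lies below its chord, so $e^{\pm tx}\le\cosh t\pm x\sinh t$ for $x\in[-1,1]$.

If $\mu\le0$, then since $(2k)!\ge2^kk!$,

$$E[e^{tX_i}]\ \le\ \cosh t\ =\ \sum_{k\ge0}\frac{t^{2k}}{(2k)!}\ \le\ e^{t^2/2}. \tag{3}$$

By independence, $Pr[W\ge1]\le E[W]\le e^{-nt^2}e^{nt^2/2}=e^{-nt^2/2}$.

If $\mu>2t$, then dropping the negative terms with $k\ge2$ gives

$$E[e^{-tX_i}]\ \le\ \cosh t-2t\sinh t\ =\ \sum_{k\ge0}\frac{(1-4k)\,t^{2k}}{(2k)!}\ \le\ 1-\frac{3t^2}{2}\ \le\ e^{-3t^2/2}. \tag{4}$$

By independence, $Pr[W<1]\le E[1/W]\le e^{nt^2}e^{-3nt^2/2}=e^{-nt^2/2}$.

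So each neighbor is misjudged with probability at most $e^{-nt^2/2}$. By Equation 2 and $\pi^2>6$, the probability that some neighbor is misjudged at stage $j$ is at most

$$|\mathcal T(\mathrm{PE}_j)|\,e^{-nt^2/2}\ \le\ \frac{3\delta}{\pi^2j^2}\ \le\ \frac{\delta}{j(j+1)}. \tag{5}$$

The last bound does not depend on the history, so it also holds unconditionally. Since $\sum_{j\ge1}\frac1{j(j+1)}=1$, with probability at least $1-\delta$ no neighbor is ever misjudged.

On that event, every neighbor that passes has $\mu>0$, which gives Part 1. If PALO stops, no neighbor has passed at its last stage, so each has gain $\lambda\mu\le2t\lambda=\epsilon$, which gives Part 2. $\Box$
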